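\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\lhat{\hat\lambda}

\title{Automatically Adaptive Conformal Risk Control Without Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk guarantee is most useful when the risk it permits is actually spent on smaller prediction sets.
Automatically adaptive conformal risk control (AA-CRC; \citealp{blot}) bounds the expectation of a monotone loss under every nonnegative reweighting from a function class, but only from above.
We show that no matching lower bound in terms of dimension holds for it: its risk can be arbitrarily close to zero in dimension three, and overlapping groups can require exponentially many samples.
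We then repair the method by slightly randomizing its target levels.
For a $d$-dimensional class and $n$ exchangeable calibration points, the new procedure keeps the upper bound and falls short of it by $O(d/n)$, with no smoothness, curvature or design conditions.
A second construction turns the bound into an equality, in any dimension.
For regular problems of fixed dimension, both thresholds are within $O_P(\log n/n)$ of the AA-CRC threshold, so exactness has no first-order statistical cost.
\end{abstract}

\section{INTRODUCTION}

Conformal prediction \citep{vovk05} and conformal risk control \citep{crc} calibrate the threshold of a set-valued predictor without assumptions on the model.
Both have two-sided guarantees: the risk is at most the target $\alpha$ and, in the absence of ties, at least $\alpha-O(1/n)$.
The lower bound shows that validity has not been bought with needlessly large sets.
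These guarantees are marginal, and conditioning on the exact input is impossible in general \citep{vovk12,barber}.

\citet{gibbs} obtain coverage under every reweighting from a vector space of functions, again with a two-sided bound.
The main theorem of \citet{blot} carries the upper bound over to monotone losses.
Those authors suggest that the two-sided bound should follow by a standard analysis of jumps.
We show that it fails even for losses without jumps.

Our main contribution is a modification of AA-CRC for which it holds.
Theorem~\ref{thm:two} gives a two-sided bound of order $d/n$, and Theorem~\ref{thm:exact} gives equality.
Equality alone would mean little, since a coin toss between the empty and the full set has risk $\alpha$.
Theorem~\ref{thm:cost} therefore shows that both procedures stay much closer to AA-CRC than the usual $n^{-1/2}$ sampling error in regular problems.

\subsection{Problem statement}

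Let $N=n+1\ge2$ and let $Z_i=(X_i,Y_i)$, $i\in[N]$, be exchangeable, with $Y_N$ unobserved.
Fix $\alpha\in(0,1)$ and put $\rho=\min\{\alpha,1-\alpha\}$.
The sets $\cC_u(x)$ grow with $u\in[-\infty,\infty]$, and $\ell(z,u)$ is the loss of $\cC_u(x)$ at $z=(x,y)$.
We assume that $\ell(z,\cdot)$ is nonincreasing, with limits $\ell(z,-\infty)=1$ and $\ell(z,\infty)=0$.
Miscoverage and the false negative rate are examples.

We also take $\ell(z,\cdot)$ to be continuous, which is no restriction.
Otherwise, calibrate the continuous loss $\E_\xi\ell(z,u+\xi)$, with $\xi$ uniform on an arbitrarily short interval, and add an independent copy of $\xi$ to the threshold.
Theorems~\ref{thm:two} and~\ref{thm:exact} then hold as stated for the original loss.

Let $\Lambda$ be a vector space of functions of $z$ with no common zero, and let $d=\min\{\dim\Lambda,N\}$.
Let $\cR:\Lambda\to[0,\infty)$ be a convex regularizer whose derivatives $\cR'(\lambda_0;\lambda)=\frac{d}{dt}\cR(\lambda_0+t\lambda)|_{t=0}$ exist.
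So that fits exist, we assume that $\cR$ attains its minimum under any feasible finite set of interpolation constraints.
Measurability is assumed throughout.

Theorem~1 of \citet{blot} states that the AA-CRC threshold $T$ and the fit $\lhat$ on all $N$ points satisfy
\begin{equation}\label{eq:old}
\E\big[\lambda(Z_N)\big(\ell(Z_N,T)-\alpha\big)\big]\le\E\,\cR'(\lhat;\lambda)
\qquad\text{for all nonnegative }\lambda\in\Lambda .
\end{equation}
(Their objective is oriented for losses that increase with the threshold, which reverses the sign on the right.)
We study the \emph{slack}
\[
s(\lambda)=\E\,\cR'(\lhat;\lambda)-\E\big[\lambda(Z_N)\big(\ell(Z_N,T)-\alpha\big)\big].
\]
When $\cR=0$ it has the following meanings.
\begin{enumerate}
\item For $\lambda=1$, it is the unused part of the marginal risk budget.
\item For a group indicator, it is the unused budget within the group, times the probability of the group.
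\item For a signed feature of an embedding, it is a multiaccuracy error, about which \eqref{eq:old} is silent.
\end{enumerate}
Our goal is to keep \eqref{eq:old} while making $s(\lambda)$ small, or zero, for every $\lambda\in\Lambda$.

\subsection*{Related work}

For miscoverage with i.i.d.\ continuous scores, \citet[Theorem~2]{gibbs} bound the slack by $\frac{d}{n+1}\E\max_i|\lambda(X_i)|$, and a randomized version of their method removes it.
\citet{kandinsky} treat coverage with label-dependent classes.
For general monotone losses, \citet{crc} prove a two-sided marginal bound.
\citet{aldirawi} prove one for disjoint groups; for overlapping groups they obtain one-sided validity and conditions for asymptotic tightness.
The stability bounds of \citet{nonmono} apply to overlapping groups, but depend on Lipschitz and strong convexity constants.
\citet{bai} improve conformal risk control by redistributing unused budget, and \citet{son} report that AA-CRC is conservative in their experiments.
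We know of no earlier bound of order $d/n$ that covers all monotone losses and all $d$-dimensional classes.

Several of our tools are borrowed.
Random linear perturbation of an objective comes from differential privacy \citep{chaudhuri,kifer}, and our change of measure is the H\"older argument used by \citet{mironov}.
Measuring dimension by the divergence of a fit goes back to \citet{stein}.
At points of high leverage we use the inverse probability transform followed by the randomization of \citet{gibbs}.
Cancelling errors by adjusting the levels of other points is in the spirit of \citet{aci}.

\section{THEORY}

\subsection{Background}

We first describe AA-CRC in a form that isolates the role of one point.
Fix a list $z_1,\dots,z_N$, write $\ell_i=\ell(z_i,\cdot)$, and let
\[
L=\{(\lambda(z_i))_{i\le N}:\lambda\in\Lambda\},\qquad
\Psi(u)=N\min\{\cR(\lambda):(\lambda(z_i))_{i\le N}=u\}\quad(u\in L).
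\]
The function $\Psi$ is convex.
If $\lhat$ attains $\Psi(u)$ and $v=(\lambda(z_i))_i$, then $\Psi(u+tv)\le N\cR(\lhat+t\lambda)$ with equality at $t=0$.
Hence the left side is differentiable at $t=0$, with derivative $N\cR'(\lhat;\lambda)$.

Take levels $a\in(0,1)^N$ and nonincreasing curves $m_i$ that fall from $1$ to $0$.
Put $M_i(t)=\int_0^tm_i$ and
\[
J_a(u)=\langle a,u\rangle-\sum_{i=1}^NM_i(u_i)+\Psi(u),\qquad u\in L .
\]
This objective is convex and coercive. Define
\begin{equation}\label{eq:profile}
q_i(t)=M_i(t)+\min\{J_a(u):u\in L,\ u_i=t\},\qquad
T_i(v)=\sup\{t:q_i'(t-)\le v\},
\end{equation}
with $\sup\emptyset=-\infty$.
The function $q_i$ is finite and convex, and does not involve $m_i$.
The number $T_i(v)$ is the largest fitted value at point $i$ when its loss is imputed by the constant $v$.

AA-CRC uses $a=\alpha\one$ and $m_i=\ell_i$.
Its efficient version imputes the test loss by $1$.
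Its other version takes the supremum of the fitted value over candidate labels.
Both give a threshold of at most $T_N(1)$.
The next result shows that their worst-case slack is governed by the number of distinct feature vectors, whatever the dimension.

\begin{proposition}\label{prop:fail}
Let $\cR=0$, let $\Lambda$ consist of the affine functions of a feature vector $\Phi(x)$, and let $\nu$ be the number of distinct vectors among $\Phi(X_1),\dots,\Phi(X_N)$.
For either version of AA-CRC:
\begin{enumerate}
\item[(a)] $s(1)\le\E[\nu]/N$.
\item[(b)] Suppose that $\Phi$ takes finitely many values, each a vertex of their convex hull.
There are a Lipschitz loss and a constant label such that $s(1)\ge\rho\,\E[\nu]/N$ for every exchangeable law of the covariates.
The test loss is always at most $\alpha$, and it is zero whenever $\Phi(X_N)$ does not occur in the calibration set.
\end{enumerate}
\end{proposition}

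\begin{proof}
(a) Fix the list and a minimizer $\hat u$, so that $\sum_i\ell_i(\hat u_i)=N\alpha$.
Let $C$ be the set of indices sharing one feature vector, with common fitted value $t_0$.
The function $Q=q_i+\sum_{j\in C\setminus\{i\}}M_j$ is convex and is the same for all $i\in C$.
Optimality gives $\sum_{j\in C}\ell_j(t_0)\in\partial Q(t_0)$.
Thus, for $t_0<t<\max_{i\in C}T_i(1)$,
\[
\sum_{j\in C}\ell_j(t_0)\le Q'(t-)\le1+\sum_{j\in C}\ell_j(t).
\]
It follows that $\sum_{j\in C}\{\ell_j(\hat u_j)-\ell_j(T_j(1))\}\le1$.
Sum over the $\nu$ sets $C$ and use exchangeability.

(b) There is $\Gamma<\infty$ such that, for each value of $\Phi$, some affine function vanishes at that value and lies in $[1,\Gamma]$ at all the others.
Give the observed label the piecewise linear curve $\ell_0$ through $(-\Gamma-1,1)$, $(-\Gamma,\alpha)$, $(0,\alpha)$ and $(1,0)$.
Let the label space also contain a label whose loss is $1$ on $(-\infty,1]$.

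A calibration point with fitted value $u$ contributes $\int_0^u(\alpha-\ell_0)$ to the objective.
This is nonnegative, vanishes on $[-\Gamma,0]$, and equals $\alpha u^2/2$ on $[0,1]$.
Let $j$ calibration points share the test feature vector, and let $f$ be the affine function chosen for that vector.
For $t\in[0,1]$, the fit $t-f$ costs nothing at the other calibration points.
Impute either the constant $1$ or the extra label.
The smallest objective value with test threshold $t\in[0,1]$ is then $j\alpha t^2/2-(1-\alpha)t$.
This decreases strictly up to $t_1=\min\{1,(1-\alpha)/(j\alpha)\}$, where $t_1=1$ if $j=0$.
By convexity the threshold is at least $t_1$, so the test loss is at most $\alpha-\alpha t_1\le\alpha-\rho/(j+1)$.
Finally, $\E[1/(j+1)]=\E[\nu]/N$ by exchangeability.
\end{proof}

For example, let the $\Phi(X_i)$ be i.i.d.\ uniform on the vertices of a regular polygon with $D$ sides.
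Then $\dim\Lambda=3$ and the risk is at most $\alpha n/D$, which is arbitrarily small for large $D$.
Each point pushes the fit in a different direction when its loss is imputed, so all points can be sensitive at once.

\subsection{Main results}

At any single level vector, the infinitesimal sensitivities of the points sum to at most $d$.
We exploit this by spreading the level vector just enough that one imputation barely changes its distribution.

Fix $\eps\in(0,1]$.
Let $H$ be the orthogonal projector onto $L$, let $h_i=H_{ii}$ be the leverages, and let $h=\max_ih_i$. Set
\begin{equation}\label{eq:tuning}
r=\min\Big\{\frac\rho3,\frac{3h\log N}{\eps}\Big\},\qquad
\tau=\frac{r}{2\sqrt{h\log N}},\qquad
B=\big\{i:3\sqrt{hh_i}\,\log N>\eps r\big\}.
\end{equation}
With base levels $b=\alpha\one$, the procedure has three steps.
\begin{enumerate}
\item Let $a=b+\tau H\zeta$, where $\zeta\sim\mathcal N(0,I_N)$ is conditioned on $\|\tau H\zeta\|_\infty\le r$.
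\item Draw independent uniform variables $V_1,\dots,V_N,U$ on $(0,1)$.
For $i\notin B$, let $m_i=\ell_i$.
For $i\in B$, \emph{round} the curve to $m_i(t)=\one\{\ell_i(t)>V_i\}$.
\item Let $T_i=T_i(1)$ for $i\notin B$ and $T_i=T_i(U)$ for $i\in B$.
\end{enumerate}
Let $\hat u$ minimize $J_a$, and let $\lhat$ attain $\Psi(\hat u)$.

For a candidate label $y$, apply these steps to $Z_1,\dots,Z_n,(X_N,y)$, using one random seed for all $y$, and call the last threshold $T^y$.
We output $\cC(X_N)=\cC_{\sup_yT^y}(X_N)$.
The slack refers to $T=T^{Y_N}$ and the corresponding fit.
If the functions in $\Lambda$ depend only on $x$, then $T^y$ does not depend on $y$, and $T$ is the deployed threshold.

\begin{theorem}\label{thm:two}
For every $\lambda\in\Lambda$ with $\E|\lambda(Z_N)|<\infty$,
\[
|s(\lambda)|\le\frac{e^{\eps}d}{n}\,\E\Big[\max_{i\le N}|\lambda(Z_i)|\Big].
\]
If $\lambda$ is nonnegative, then $s(\lambda)\ge0$, and the loss of $\cC(X_N)$ satisfies \eqref{eq:old}.
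\end{theorem}

\begin{proof}
Until the last step, the list is fixed and expectations are over $(a,V,U)$.
For later use, we allow any base levels with $\|b-\alpha\one\|_\infty\le\rho/3$ and any fixed set $B$ containing the one in \eqref{eq:tuning}.
Define $\Delta_i=\E[\ell_i(\hat u_i)-\ell_i(T_i)]$ for $i\notin B$, and $\Delta_i=0$ for $i\in B$.
We will show that
\begin{equation}\label{eq:identity}
\sum_{i=1}^N\lambda(z_i)\big(\E\ell_i(T_i)+\Delta_i-b_i\big)=N\,\E\,\cR'(\lhat;\lambda)\qquad(\lambda\in\Lambda),
\end{equation}
and that
\begin{equation}\label{eq:budget}
\Delta_i\ge0,\qquad\sum_{i=1}^N\Delta_i\le e^\eps d\,\frac{N}{N-1}.
\end{equation}

\emph{Step 1: total sensitivity.}
Fix $V$.
Convolve each $m_i$, and $\Psi$ on $L$, with a smooth probability density supported within distance $\delta$ of the origin, and add $\delta\|u\|^2$ to the smoothed $\Psi$.
Call the results $m_i^\delta$ and $\Psi^\delta$.
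For every $a\in\R^N$, the resulting objective is smooth and strongly convex.
Its minimizer $u^\delta(a)$ is a smooth function of $a$ and depends only on $Ha$.
Put $w_i^\delta(a)=m_i^\delta(u_i^\delta(a))$. The first-order condition is
\begin{equation}\label{eq:foc}
H\big(w^\delta(a)-a\big)=\nabla\Psi^\delta\big(u^\delta(a)\big).
\end{equation}
Let the columns of $O$ be an orthonormal basis of $L$.
Let $W$ be the diagonal matrix with entries $-(m_i^\delta)'(u_i^\delta)\ge0$, and let $A=O^\top WO+\nabla^2\Psi^\delta$, with the Hessian written in that basis.
Differentiating \eqref{eq:foc} gives $\partial w^\delta/\partial a=WOA^{-1}O^\top$.
Since $O^\top WO\preceq A$, the diagonal entries $\pi_i(a)=\partial w_i^\delta/\partial a_i$ satisfy
\begin{equation}\label{eq:trace}
0\le\pi_i(a)\le1,\qquad\sum_i\pi_i(a)=\operatorname{tr}(A^{-1}O^\top WO)\le d .
\end{equation}
Shifts of $a$ by $e_i$ and by $He_i$ have the same effect, so
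\begin{equation}\label{eq:path}
w_i^\delta(a)-w_i^\delta(a-He_i)=\int_0^1\pi_i(a-tHe_i)\,dt\ge0 .
\end{equation}

\emph{Step 2: change of measure.}
Let $\tilde a=b+\tau H\zeta$ with $\zeta$ not conditioned.
For $i\notin B$ and $t\in[0,1]$, subtracting $tHe_i$ from $\tilde a$ amounts to shifting $\zeta$ by a vector of length at most
\[
\frac{\sqrt{h_i}}{\tau}\le\frac{2\eps}{3\sqrt{\log N}}\le\mu:=\frac{\eps}{\sqrt{2\log N}} .
\]
Let $p=2\log N/\eps>1$.
The likelihood ratio of this shift has $L^p$ norm at most $e^{p\mu^2/2}=e^{\eps/2}$.
H\"older's inequality and $\pi_i\le1$ give
\[
\E\,\pi_i(\tilde a-tHe_i)\le e^{\eps/2}\big(\E\,\pi_i(\tilde a)\big)^{1-1/p}.
\]
By concavity and \eqref{eq:trace}, the sum over $i\notin B$ is at most
$e^{\eps/2}N(d/N)^{1-1/p}\le e^{\eps/2}dN^{1/p}=e^\eps d$.
The conditioning event fails with probability at most $N\exp\{-r^2/(2\tau^2h)\}=1/N$.
As the integrand in \eqref{eq:path} is nonnegative,
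\begin{equation}\label{eq:smooth}
\sum_{i\notin B}\E\big[w_i^\delta(a)-w_i^\delta(a-He_i)\big]\le e^\eps d\,\frac N{N-1}.
\end{equation}

\emph{Step 3: removing the smoothing.}
For $i\notin B$ we have $\|He_i\|_\infty\le\sqrt{hh_i}<r$.
Thus $a$ and $a-He_i$ lie in $(b+L)\cap(0,1)^N$, and both have densities on this set.
On it, $a\mapsto\min J_a$ is finite and concave, and every minimizer is a supergradient.
A concave function is differentiable almost everywhere.
Hence, almost surely, $J_a$ and $J_{a-He_i}$ have unique minimizers $\hat u$ and $\hat u^{(i)}$.
The smoothed convex objectives converge locally uniformly as $\delta\to0$, so $u^\delta(a)\to\hat u$ and $u^\delta(a-He_i)\to\hat u^{(i)}$.

Let $w$ be any limit point of $w^\delta(a)$. Then
\begin{equation}\label{eq:bracket}
m_i(\hat u_i)\le w_i\le m_i(\hat u_i-)\qquad(i\in[N]).
\end{equation}
Passing to the limit in the subgradient inequality given by \eqref{eq:foc} shows that $H(w-a)\in\partial\Psi(\hat u)$. Therefore
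\begin{equation}\label{eq:dual}
\sum_i\lambda(z_i)(w_i-a_i)=N\cR'(\lhat;\lambda)\qquad(\lambda\in\Lambda).
\end{equation}
Adding the subgradient inequalities for $\Psi$ and for $-M_j$, $j\ne i$, gives $w_i\in\partial q_i(\hat u_i)$.
By \eqref{eq:profile},
\begin{equation}\label{eq:order}
v\ge w_i\implies T_i(v)\ge\hat u_i,\qquad v<w_i\implies T_i(v)\le\hat u_i .
\end{equation}

\emph{Step 4: points that are not rounded.}
Let $i\notin B$.
Continuity gives $w_i=\ell_i(\hat u_i)$, and \eqref{eq:order} gives $T_i\ge\hat u_i$. Hence $\Delta_i\ge0$.
The coordinate $\hat u_i^{(i)}$ is the unique minimizer of $q_i(t)-t-M_i(t)$.
This function is nonincreasing for $t<T_i$, so $T_i\le\hat u_i^{(i)}$.
Consequently
\[
\Delta_i\le\E\big[\ell_i(\hat u_i)-\ell_i(\hat u_i^{(i)})\big]
=\lim_{\delta\to0}\E\big[w_i^\delta(a)-w_i^\delta(a-He_i)\big],
\]
and \eqref{eq:smooth} yields \eqref{eq:budget}.

\emph{Step 5: rounded points.}
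Let $i\in B$ and $S_i=\min\{t:\ell_i(t)\le V_i\}$, so that $m_i(t)=\one\{t<S_i\}$.
By \eqref{eq:bracket}, $w_i<1$ implies $S_i\le\hat u_i$, and $w_i>0$ implies $S_i\ge\hat u_i$.
Together with \eqref{eq:order}, this gives
\[
\P(T_i<S_i\mid a,V)\le w_i\le\P(T_i\le S_i\mid a,V).
\]
The variable $S_i$ is independent of $T_i$ and has the continuous survival function $\ell_i$.
Both outer terms therefore have mean $\E\ell_i(T_i)$, so they agree almost surely and $\E w_i=\E\ell_i(T_i)$.
The conditioning event for $\zeta$ is symmetric, so $\E a=b$.
Taking expectations in \eqref{eq:dual} proves \eqref{eq:identity}.

\emph{Step 6: exchangeability.}
Now let the list be $Z_1,\dots,Z_N$, with $b=\alpha\one$.
The construction treats the indices symmetrically.
Exchangeability and \eqref{eq:identity} give $s(\lambda)=\frac1N\E\sum_i\lambda(Z_i)\Delta_i$, and both claims about $s$ follow from \eqref{eq:budget}.
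The claim about $\cC(X_N)$ follows from $\sup_yT^y\ge T$.
\end{proof}

The constant is nearly sharp for this procedure.
Take $\cR=0$, identical loss curves, and $d$ disjoint groups of $N/d$ points each, with $N/d$ large enough that $B=\emptyset$.
Within a group $C$, the threshold solves $(|C|-1)\ell_i(T_i)+1=\sum_{j\in C}a_j$.
This gives $s(1)=(1-\alpha)d/(N-d)$.

The bound \eqref{eq:budget} holds for every list.
We can therefore set aside a few points that are always able to spend the remaining budget.
Fix $2\le k\le N-2$, draw a uniformly random \emph{reserve} $K\subset[N]$ of size $k$, and let $I=[N]\setminus K$.
\begin{enumerate}
\item Run the procedure on $(z_i)_{i\in I}$, with $|I|$ in place of $N$ and regularizer $N\cR/|I|$.
Add to $B$ every $i\in I$ for which some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:capacity}
|\lambda(z_i)|>\frac{\rho}{18d}\sum_{j\in K}|\lambda(z_j)| .
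\end{equation}
This defines $\lhat$, and $T_i$ and $\Delta_i$ for $i\in I$.
\item Let $c$ be the vector of least Euclidean norm in $[-\rho/3,\rho/3]^K$ such that
\begin{equation}\label{eq:transfer}
\sum_{j\in K}c_j\lambda(z_j)=\sum_{i\in I}\Delta_i\lambda(z_i)\qquad(\lambda\in\Lambda).
\end{equation}
\item Run the procedure on $(z_j)_{j\in K}$, with base levels $\alpha+c_j$, no regularizer, and every curve rounded.
This defines $T_j$ for $j\in K$.
\end{enumerate}
No threshold $T_i$ uses the curve $\ell_i$, because $c$ depends only on the curves indexed by $I$.
Define $T^y$, $T$ and $\cC(X_N)$ as before.

\begin{theorem}\label{thm:exact}
The procedure with a reserve is well defined.
For every $\lambda\in\Lambda$ with $\E|\lambda(Z_N)|<\infty$,
\[
\E\big[\lambda(Z_N)\big(\ell(Z_N,T)-\alpha\big)\big]=\E\,\cR'(\lhat;\lambda).
\]
\end{theorem}

\begin{proof}
Fix the list and $K$.
By \eqref{eq:budget}, $\sum_{i\in I}\Delta_i\le2ed<6d$, and $\Delta_i=0$ for the indices added through \eqref{eq:capacity}. Hence
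\[
\Big|\sum_{i\in I}\Delta_i\lambda(z_i)\Big|\le\frac\rho3\sum_{j\in K}|\lambda(z_j)|\qquad(\lambda\in\Lambda).
\]
The right side of \eqref{eq:transfer} is thus a well-defined linear functional of $(\lambda(z_j))_{j\in K}$, with norm at most $\rho/3$ relative to the $1$-norm.
The Hahn--Banach theorem provides $c$.
Applying \eqref{eq:identity} to the two blocks gives
\[
\sum_{i\in I}\lambda(z_i)\big(\E\ell_i(T_i)+\Delta_i-\alpha\big)=N\,\E\,\cR'(\lhat;\lambda),
\qquad
\sum_{j\in K}\lambda(z_j)\big(\E\ell_j(T_j)-c_j-\alpha\big)=0 .
\]
When we add these equations, the terms in $\Delta$ and $c$ cancel by \eqref{eq:transfer}.
After averaging over $K$, the construction is symmetric in the indices, and exchangeability completes the proof.
\end{proof}

\subsection{Efficient computation of the threshold}

Suppose that the functions in $\Lambda$ depend only on $x$.
The threshold of Theorem~\ref{thm:two} is the largest value of $\lambda(X_N)$ among the solutions of
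\begin{equation}\label{eq:program}
\min_{\lambda\in\Lambda}\ \sum_{i=1}^n\big\{a_i\lambda(X_i)-M_i(\lambda(X_i))\big\}+(a_N-v)\lambda(X_N)+N\cR(\lambda),
\end{equation}
where $v=1$ if $N\notin B$ and $v=U$ otherwise.
If there is no solution, \eqref{eq:profile} assigns an infinite threshold.
Compared with AA-CRC, the extra work is one projection and at most two Gaussian draws on average.

If $h\le\eps\rho/(9\log N)$, no curve is rounded.
Then \eqref{eq:program} is the AA-CRC program with each level moved by at most $3h\log N/\eps$, which is $O(d\log n/n)$ for balanced features.
For arbitrary features, $\sum_ih_i\le d$ gives $|B|\le81d\log^2N/(\eps\rho)^2$.

The procedure of Theorem~\ref{thm:exact} solves the same program on $I$ unless $N\in K$.
In that event, which has probability $k/N$, it also needs the expectations $\Delta_i$.
We do not claim an efficient method for evaluating them exactly.

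\section{RESULTS}

We now apply the theory to the two kinds of function class used by \citet{blot}.
Throughout, $\cR=0$ and the functions depend only on $x$.

\subsection{Overlapping groups}

Let $\Lambda$ be spanned by the constant function and the indicators of $g$ groups, such as the leaves of a random forest.
For each group $G$ of positive probability, Theorem~\ref{thm:two} gives
\[
\alpha-\frac{e^\eps(g+1)}{n\,\P(X_N\in G)}\le\E\big[\ell(Z_N,T)\mid X_N\in G\big]\le\alpha ,
\]
and Theorem~\ref{thm:exact} gives conditional risk exactly $\alpha$.

Binary vectors are vertices of their convex hull, so Proposition~\ref{prop:fail} applies to every collection of groups.
For $g$ independent fair group memberships, it gives a loss on which AA-CRC has risk at most $\alpha n2^{-g}$.
Spending half of the budget then requires $n\ge2^{g-1}$, whereas $n\ge2e^\eps(g+1)/\alpha$ suffices in Theorem~\ref{thm:two}.
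With $g=40$, $n=10^4$, $\alpha=0.1$ and $\eps=1$, the marginal risk of AA-CRC is below $10^{-9}$ and that of our first procedure is at least $0.088$.

\subsection{Linear functions of an embedding}

Let the data be i.i.d.\ and let $\Lambda=\{\Phi(\cdot)^\top\theta:\theta\in\R^d\}$.
The dimension and the distribution may vary with $n$, while $\alpha$ and $\eps$ are fixed.
Write $\Phi_i=\Phi(X_i)$ and
\[
\psi_n(\theta)=\frac1n\sum_{i=1}^n\Phi_i\big(\alpha-\ell(Z_i,\Phi_i^\top\theta)\big),\qquad\psi=\E\psi_n .
\]
For constants $C_0,c_0,r_0>0$, assume that $\E\Phi_1\Phi_1^\top=I_d$, that $\|\Phi_1\|\le\beta:=\sqrt{C_0d}$, and that $\psi$ has a zero $\theta^\star$ with
\[
\langle\psi(\theta')-\psi(\theta),\theta'-\theta\rangle\ge c_0\|\theta'-\theta\|^2
\qquad\text{for $\theta,\theta'$ within distance $2r_0$ of $\theta^\star$.}
\]
Let $\ell^\star=\ell(Z_1,\Phi_1^\top\theta^\star)$ and $\Sigma=\E[(\ell^\star-\alpha)^2\Phi_1\Phi_1^\top]$.
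Let $\hat\theta$ solve \eqref{eq:program}, restricted to $I$ if a reserve is used.
Let $\tilde\theta$ solve the efficient AA-CRC program.

\begin{theorem}\label{thm:cost}
Put $\omega_n=d^{3/2}\log n/n$ for the procedure of Theorem~\ref{thm:two}.
Put $\omega_n=d^2\log n/n$ for that of Theorem~\ref{thm:exact} with $k=\lceil d^2\log n\rceil$.
If $\omega_n\to0$, then with probability tending to one both solutions exist and $T=\Phi_N^\top\hat\theta$ for a solution $\hat\theta$. Moreover,
\[
\|\hat\theta-\tilde\theta\|=O_P(\omega_n),\qquad
\|\hat\theta-\theta^\star\|=O_P\Big(\sqrt{\operatorname{tr}(\Sigma)/n}+\omega_n\Big).
\]
\end{theorem}

\begin{proof}
By the matrix Chernoff inequality \citep{tropp}, the average of $j$ copies of $\Phi_1\Phi_1^\top$ has its spectrum in $[1/2,2]$ with probability at least $1-2d\exp\{-j/(8\beta^2)\}$.
We may therefore assume that this holds on $[N]$ and, if a reserve is used, on $I$ and $K$, and that $N\notin K$.
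In the block containing the test point we then have $h=O(d/n)$, so $r=O(d\log n/n)$ and \eqref{eq:tuning} rounds no curve for large $n$.
Also $\sum_{j\in K}|\Phi_j^\top\theta|\ge k\|\theta\|/(2\beta)$, so \eqref{eq:capacity} adds no index once $k\ge36d\beta^2/\rho$.

The random levels change the gradient of the objective by at most $2Nr$ in norm.
The test point changes it by at most $\beta$, and omitting $K$ changes it by at most $2k$.
Thus each program, including that of AA-CRC, has gradient $n\psi_n(\theta)+O(n\omega_n)$, uniformly in $\theta$.

We next bound the increments of $\psi_n$ from below.
For the analysis only, define $S_1,\dots,S_n$ as in Step~5 above.
Let $P$ and $P_n$ be the law and the empirical law of $(\Phi_i,S_i)$.
Consider the sets
\[
\mathcal A(\theta,\theta',e,t)=\big\{(\phi,u):|\phi^\top e|>t,\ u\text{ lies strictly between }\phi^\top\theta\text{ and }\phi^\top\theta'\big\}.
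\]
Each is a fixed Boolean combination of a bounded number of halfspaces, so their growth function $\Pi$ satisfies $\log\Pi(2n)=O(d\log n)$.
The relative deviation inequality \citep{anthony} states that
\[
\P\big(P\mathcal A-P_n\mathcal A>\gamma\sqrt{P\mathcal A}\text{ for some }\mathcal A\big)\le4\Pi(2n)e^{-n\gamma^2/4}.
\]
Hence $\Xi=\sup_{\mathcal A}(P\mathcal A/2-P_n\mathcal A)\ge0$ satisfies $\P(\Xi>t)\le4\Pi(2n)e^{-nt/2}$.
In particular, $\bar\Xi=\E[\Xi\mid Z_1,\dots,Z_n]=O_P(d\log n/n)$.

Let $e$ be the unit vector in the direction of $\theta'-\theta$. Monotonicity of the loss gives
\begin{align*}
\langle\psi_n(\theta')-\psi_n(\theta),e\rangle
&=\int_0^\beta\E\big[P_n\mathcal A(\theta,\theta',e,t)\mid Z_1,\dots,Z_n\big]\,dt\\
&\ge\tfrac12\langle\psi(\theta')-\psi(\theta),e\rangle-\beta\bar\Xi .
\end{align*}
The left side is nondecreasing as $\theta'$ moves away from $\theta$ along $e$.
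So, for all $\theta$ within distance $r_0$ of $\theta^\star$ and all $\theta'\neq\theta$,
\begin{equation}\label{eq:increment}
\langle\psi_n(\theta')-\psi_n(\theta),e\rangle\ge\frac{c_0}2\min\{\|\theta'-\theta\|,r_0\}-\beta\bar\Xi .
\end{equation}
Here $\beta\bar\Xi=O_P(\omega_n)$, and $\E\|\psi_n(\theta^\star)\|^2=\operatorname{tr}(\Sigma)/n\le d/n\to0$.
Taking $\theta=\theta^\star$ in \eqref{eq:increment} shows that, with probability tending to one, each gradient points outward on the sphere of radius $r_0$ about $\theta^\star$.
The solutions therefore exist and lie inside that sphere.
They satisfy $\|\psi_n(\hat\theta)\|+\|\psi_n(\tilde\theta)\|=O(\omega_n)$.
Applying \eqref{eq:increment} to $(\tilde\theta,\hat\theta)$ and to $(\theta^\star,\hat\theta)$ gives the two bounds.
\end{proof}

There is a simpler route to equality: round every curve, which reduces the problem to the randomized quantile regression of \citet{gibbs}.
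That route replaces the noise covariance $\Sigma$ by $\Sigma+\E[\ell^\star(1-\ell^\star)\Phi_1\Phi_1^\top]$.
The increase matters for losses such as a false negative rate averaged over many pixels, whose variance can be far below $\alpha(1-\alpha)$.
In the extreme case $\Sigma=0$ with $d=1$ and $\Phi=1$, full rounding computes a sample quantile, whose error is of order $n^{-1/2}$ when the risk curve has a finite nonzero slope.
Theorem~\ref{thm:cost} gives $O_P(\log n/n)$ with the same exact risk.

\section{CONCLUSION AND FUTURE WORK}

We have strengthened the one-sided theorem of \citet{blot} to a two-sided bound of order $d/n$ and then to an equality.
Proposition~\ref{prop:fail} shows that the algorithm had to change, and Theorem~\ref{thm:cost} shows that the change is negligible in regular problems.
Our results require a convex regularizer and a loss that runs from one to zero.
For label-dependent classes, the upper bound holds for the deployed set, but the lower bound and the equality concern the threshold at the true label.
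The supremum over labels can still be conservative, and controlling that cost remains open.
It would also be useful to have an efficient implementation of the reserve, and to know whether the powers of $d$ in Theorem~\ref{thm:cost} can be lowered.

\end{document}
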